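\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adj}{\operatorname{adj}}
\allowdisplaybreaks

\begin{document}

\title{The overtaking horizon of generic Markov decision processes with reachability and safety objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Ashkenazi-Golan, Flesch, Predtetchinski and Solan showed that a generic Markov decision process with a reachability objective has a pure stationary strategy that beats each other stationary strategy on all sufficiently long horizons. We determine how long these horizons have to be. Suppose that there are $n\geq2$ non-target states, that all transition probabilities are positive and have a common denominator at most $M$, and that a unique pure stationary strategy has the best asymptotic rate. For fixed $n$, the worst-case horizon is then of exact order $M^{n(n+1)/2}$. The upper bound holds against all stationary strategies simultaneously. The lower bound needs only one state with a choice, between two actions, and no transition probability below $1/(3n)$. For comparing two arbitrary pure stationary strategies with different rates, the exact exponent is instead $n^2$. When $n$ grows, denominators of order $n^4$ already allow horizons of $2^{\lfloor n^2/4\rfloor}$. The same bounds hold for safety objectives.

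\bigskip
\noindent\emph{JEL classification:} C61, C73.

\section{Introduction}

In a Markov decision process (MDP) with a reachability objective, the decision maker wants to visit a target state. Ashkenazi-Golan, Flesch, Predtetchinski and Solan (2019), henceforth AFPS, study a decision maker who knows only that the deadline for this visit is far away. They say that one strategy overtakes another if it meets every sufficiently distant deadline with a strictly higher probability.

Theorem~10 of AFPS states that a generic MDP has a pure stationary strategy $\sigma^*$ that overtakes every other stationary strategy. It is the strategy under which the probability of missing the deadline decays at the best exponential rate. To act on this result, the decision maker has to know how distant the deadline must be. The appendix of AFPS gives a sufficient horizon for each fixed competitor of $\sigma^*$, in terms of eigenvalues and of constants that come from Jordan forms. It does not say how large this horizon can be, or whether one horizon serves all competitors.

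We answer both questions. No bound can depend on the number of states alone (see Example~\ref{ex}), so we also take into account the precision with which the transition probabilities are specified.\medskip

\noindent\textbf{Our contribution.} Consider MDPs with $n\geq2$ non-target states whose transition probabilities are positive and have a common denominator at most $M$. We call such an MDP generic if a unique pure stationary strategy $\sigma^*$ has the best rate.

(I) For reachability objectives we prove the following.

(I.1) In a generic MDP, $\sigma^*$ is strictly better than every other stationary strategy, pure or not, at every horizon $t\geq 21n^23^nM^{n(n+1)/2}$. The number of actions plays no role (Theorem~\ref{thm-upper}).

(I.2) For each fixed $n$, this bound is tight up to a constant factor. There are generic MDPs with only two pure stationary strategies in which $\sigma^*$ is the \emph{worse} one, at every initial state and at every horizon from $3$ to $c_nM^{n(n+1)/2}$ (Theorem~\ref{thm-lower}). All their transition probabilities are at least $1/(3n)$, so the delay is not caused by rare transitions or slow mixing.

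(I.3) A quadratic exponent does not require $M$ to be huge compared with $n$. Denominators of order $n^4$ allow a delay of $2^{\lfloor n^2/4\rfloor}$ periods (Theorem~\ref{thm-many}).

(I.4) Ranking the strategies can take much longer than identifying the best one. For two arbitrary pure stationary strategies with different rates, the worst-case horizon lies between $M^{n^2}$ and $M^{n^2}\log M$, up to factors that depend only on $n$ (Theorem~\ref{thm-pairs}).

(II) All four results carry over to safety objectives.\medskip

\noindent\textbf{Proof techniques.} The rate of a stationary strategy is the Perron root of a matrix. The usual separation bound for algebraic numbers gives the exponent $n^2$, and by (I.4) this is the truth for general pairs. The smaller exponent in (I.1) arises because $\sigma^*$ can be tested one state at a time. The effect of changing one row is controlled by a determinant whose rows have denominators $M,M^2,\ldots,M^n$.

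For (I.2) we use Hermite--Pad\'e approximation. We take the polynomials of degree at most $n$ in $(x,y)$ that vanish to order $n(n+1)/2$ along the curve $y=e^x$. The relations among them have coefficients of degree one. At $x$ of order $1/M$, and after a change of basis, these coefficients give the transition probabilities. Result (I.3) uses the pigeonhole principle, and (I.4) uses the geometry of numbers to find matrices with small denominators and prescribed characteristic polynomials.\medskip

\noindent\textbf{Related literature.} The horizon in AFPS rests on estimates of De Santis and Spizzichino (2012), who compare hitting times of Markov chains through their spectral gaps. Testing optimality row by row against a Perron vector goes back at least to Howard and Matheson (1972). Allamigeon et al.\ (2022) use separation bounds for Perron roots to analyze value iteration in entropy games. For a related quantity in discounted MDPs, the Blackwell threshold, Allamigeon et al.\ (2026, Theorem~4.8) give examples in which the denominator appears with exponent $n-1$. We know of no earlier lower bound on the overtaking horizon.

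The closest work on the algebraic side is Abrams et al.\ (2022). They construct $k\times k$ integer matrices with entries at most $M$ and two eigenvalues at distance $M^{-k^2/16+o(k^2)}$, which is optimal up to a constant factor in the exponent. We need the close eigenvalues to be Perron roots of positive matrices, in (I.2) and (I.3) of matrices that differ in one row, and in fixed dimension we obtain exact exponents. The matrix in our proof of (I.3) adapts their pattern of two chains joined by a block of digits.

Two further ingredients are classical. The approximation of the exponential function is due to Hermite (1873), and the passage from polynomials to a matrix of relations is an instance of the Hilbert--Burch theorem (see Eisenbud (2005, Chapter~3)). Lemma~\ref{lem-lattice} is due to Margulis (see the appendix of Tomanov and Weiss (2003)). We include proofs of the forms that we use.\medskip

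\noindent\textbf{Organization of the paper.} Section~2 contains the definitions and Section~3 a small example. Sections~4 to~7 prove (I.1) to (I.4), in this order. Section~8 deals with safety objectives, and Section~9 discusses the limits of the results.

\section{The model}

\subsection{MDPs with a reachability objective}

\noindent\textbf{The model.} The states are $1,\ldots,n$, where $n\geq2$, and an absorbing target state $s^*$. Each state $s\neq s^*$ has a nonempty finite set of actions, and action $a$ leads to state $z$ with probability $p(z|s,a)$. Play starts at period~1 in a non-target state, and $t^*$ is the first period at which the state is $s^*$. Throughout the paper,
\[N=n(n+1)/2.\]
The MDP is \emph{positive} if all the numbers $p(z|s,a)$ with $s\neq s^*$ are positive. It has \emph{denominator} $M$ if they are all integer multiples of $1/M$.\medskip

\noindent\textbf{Strategies.} A stationary strategy $\sigma$ assigns to each non-target state a probability distribution on its actions. It is pure if it never randomizes. Let $P_\sigma$ be the $n\times n$ matrix of transition probabilities between non-target states under $\sigma$, and let $\one$ be the all-ones column vector. From initial state $s$,
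\begin{equation}\label{eq-fail}
\PP_{s\sigma}(t^*>t)=(P_\sigma^{t-1}\one)_s.
\end{equation}
We say that $\sigma$ is \emph{better} than $\tau$ at initial state $s$ and horizon $t$ if $\PP_{s\sigma}(t^*\leq t)>\PP_{s\tau}(t^*\leq t)$.\medskip

\noindent\textbf{Genericity and the overtaking horizon.} Write $\lambda(P)$ for the Perron root of a positive matrix $P$. An MDP is \emph{generic} if it is positive and exactly one pure stationary strategy $\sigma^*$ minimizes $\lambda(P_\sigma)$. These two properties hold almost surely in the random model of AFPS.

The \emph{overtaking horizon} of a generic MDP is the least $T$ such that $\sigma^*$ is better than every other stationary strategy, at every initial state and every horizon $t\geq T$. Let $T(n,M)$ be its supremum over the generic MDPs with $n$ non-target states and denominator at most $M$.

\subsection{Positive matrices}

We write $\|\cdot\|$ for the maximum norm of a vector and for the maximal absolute row sum of a square matrix. The unit column vectors are $e_1,\ldots,e_n$. Inequalities and absolute values of vectors are taken coordinatewise.

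For a positive matrix $P$, let the row $v=v(P)$ and the column $u=u(P)$ be its left and right Perron vectors, normalized by $v\one=vu=1$. For positive matrices $P$ and $Q$ we have
\begin{equation}\label{eq-compare}
\big(\lambda(Q)-\lambda(P)\big)\,v(Q)u(P)=v(Q)(Q-P)u(P).
\end{equation}

\begin{lemma}\label{lem-mix}
Let $P$ have entries at least $1/M$ and row sums at most $1$. Put $\lambda=\lambda(P)$ and $\theta=1-1/M$. Then $v_j\geq1/M$, $1/M\leq u_i\leq M$, and
\[|\lambda^{-k}P^k(i,j)-u_iv_j|\leq M\theta^kv_j\qquad\text{for all }i,j\text{ and }k\geq0.\]
\end{lemma}

\begin{proof}
Since $\lambda\leq1$, we have $v_j\geq(vP)_j\geq1/M$. Hence $u_i\leq1/v_i\leq M$. Also $u_i\geq(Pu)_i\geq\frac1M\sum_ju_j\geq1/M$. The matrix $R(j,i)=v_iP(i,j)/(\lambda v_j)$ is stochastic, has invariant distribution $(u_iv_i)_i$, and satisfies $R(j,i)\geq v_i/M$. Doeblin's inequality gives $|R^k(j,i)-u_iv_i|\leq\theta^k$. Now multiply by $v_j/v_i$.
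\end{proof}

In the setting of the lemma, define
\[f_k=\lambda^{-k}P^k\one,\qquad h_k=\sum_{j=0}^{k-1}(f_j-u),\qquad h=\lim_{k\to\infty}h_k.\]
We have $vf_k=1$, so, as for $u$, the coordinates of $f_k$ lie in $[1/M,M]$. Moreover,
\begin{gather}
\|f_k-u\|\leq M\theta^k,\qquad\|h_k\|\leq M^2,\qquad\|h-h_k\|\leq M^2\theta^k,\label{eq-hbounds}\\
vh=0,\qquad(I-P/\lambda)h_k=\one-f_k,\qquad(I-P/\lambda)h=\one-u.\label{eq-poisson}
\end{gather}

\section{Reachability objectives: An illustrative example}

\begin{example}\label{ex}
Let $n=2$ and $x=1/m$, where $m\geq4$ is an integer. State~1 has two actions, $a$ and $b$, and state~2 has one. The two pure stationary strategies have the matrices
\[P_a=\frac1{10}\begin{bmatrix}2-4x&4\\1&2+4x\end{bmatrix},\qquad
P_b=\frac1{10}\begin{bmatrix}3-3x&2+2x\\1&2+4x\end{bmatrix}.\]
The denominator is $10m$, and no transition probability is below $1/10$.
\end{example}

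\begin{claim}
For large $m$ this MDP is generic and $\sigma^*$ plays $a$. At either initial state, the last horizon at which $b$ is better than $a$ is $(3\log\frac98+o(1))\,m^3$.
\end{claim}

\begin{proof}
We have
\begin{align*}
10\lambda(P_a)&=2+2\sqrt{1+4x^2}=4+4x^2+O(x^4),\\
10\lambda(P_b)&=\tfrac12\Big(5+x+\sqrt{(3-x)^2+48x^2}\Big)=4+4x^2+\tfrac43x^3+O(x^4).
\end{align*}
As $x\to0$, we also have $u(P_a)\to\frac34(2,1)^T$ and $u(P_b)\to\frac23(2,1)^T$. By Lemma~\ref{lem-mix} with $M=10$,
\[\frac{\PP_{sb}(t^*>t)}{\PP_{sa}(t^*>t)}=\Big(\frac89+o(1)\Big)\Big(1+\frac{x^3}3+O(x^4)\Big)^{t-1}\]
as $m$ and $t$ both tend to infinity. The claim follows.
\end{proof}

Thus $b$ starts with a lead of constant relative size, and loses it at a speed of order $m^{-3}$. With $n$ states, we will reduce this speed to order $m^{-N}$.

\section{Reachability objectives: A horizon that always suffices}

\begin{theorem}\label{thm-upper}
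A generic MDP with $n\geq2$ non-target states and denominator $M$ has overtaking horizon at most $21n^23^nM^N$.
\end{theorem}

Put $K=2n^23^nM^N$, and note that $K\geq72M^3$. Suppose that a row of $P$ is changed by a row vector $d$. Roughly speaking, $du$ measures the resulting loss per period and $dh$ measures the initial lead. The next lemma bounds their ratio.

\begin{lemma}\label{lem-arith}
Let $P$ be as in Lemma~\ref{lem-mix}, and let $d$ be a row vector with $\sum_j|d_j|\leq2$ and $du\neq0$. Suppose that $MP$ and $Md$ have integer entries. Then
\[1+|dh|\leq K\,|du|/\|u\|.\]
\end{lemma}

\begin{proof}
Write $g=du$ and $U=\|u\|\in[1,M]$. If $|g|>1$, the claim follows from $U(1+|dh|)\leq3M^3$. So assume that $|g|\leq1$.

Let $r$ be the dimension of the span of the vectors $dP^k$, $k\geq0$. Then $d,dP,\ldots,dP^{r-1}$ is a basis of this span. The span contains $v$, because $\lambda^{-k}dP^k\to gv$. Hence $v=d\,q(P)$ for a polynomial $q(y)=\sum_{k<r}c_ky^k$. We claim that
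\begin{equation}\label{eq-cramer}
|c_k|\leq B:=3^nM^N/U\qquad\text{for all }k.
\end{equation}
The matrix with rows $d,dP,\ldots,dP^{r-1}$ has a nonzero $r\times r$ minor. Since $M^{k+1}dP^k$ is an integer vector, this minor has absolute value at least $M^{-r(r+1)/2}$. By Cramer's rule, $|c_k|\leq M^{r(r+1)/2}|\det V|$, where $V$ is the corresponding submatrix with $dP^k$ replaced by $v$. Each row of $V$ has $\ell_1$-norm at most $2$, and a determinant is bounded by the product of the $\ell_1$-norms of its rows. If $r<n$, this gives $|c_k|\leq2^nM^{N-1}\leq B$.

If $r=n$, every coordinate of $Vu$ equals $1$ or $\lambda^jg$ for some $j$, so $\|Vu\|\leq1$. Choose $i$ with $u_i=U$ and replace column $i$ of $V$ by $Vu$. This multiplies the determinant by $U$, and the new rows have $\ell_1$-norm at most $3$. So $|\det V|\leq3^n/U$, which proves \eqref{eq-cramer}.

From $1=vu=g\,q(\lambda)$ we get $1/|g|\leq nB$. Write $q(\lambda)-q(y)=(\lambda-y)q_1(y)$. The absolute values of the coefficients of $q_1$ sum to at most $Bn(n-1)/2$. By \eqref{eq-poisson},
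\[\frac{dh}{g}=d\big(q(\lambda)I-q(P)\big)h=\lambda\,d\,q_1(P)(\one-u).\]
Since $|dP^j(\one-u)|\leq2+|g|\leq3$ for every $j$, we conclude that
\[\frac{1+|dh|}{|g|}\leq\Big(n+\frac32n(n-1)\Big)B\leq2n^2B=\frac KU.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Let $P=P_{\sigma^*}$, and let $\lambda,u,f_k,h_k,h$ and $U=\|u\|$ refer to $P$. Set $L=5K$ and $\varepsilon=M^2\theta^L$. Since $M\leq K^{1/3}$, we have $\theta^L\leq\exp(-5K^{2/3})\leq K^{-5}$, and so $\varepsilon\leq K^{-4}$.

Fix a stationary strategy $\tau\neq\sigma^*$, and put
\[Q=P_\tau,\qquad w=v(Q),\qquad z=u(Q),\qquad\kappa=\lambda(Q)/\lambda,\qquad\Delta=(Q-P)/\lambda.\]
Then
\begin{equation}\label{eq-wDelta}
w\Delta=\kappa w-wP/\lambda.
\end{equation}
As $\tau$ may randomize, $\kappa$ can be arbitrarily close to $1$. We therefore bound every error term by a multiple of $\kappa-1$. There are three steps.\medskip

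\noindent\textbf{Step 1: Single deviations.} For a state $s$ and an action $a\neq\sigma^*(s)$, let $d=d_{sa}$ be the row vector with coordinates $p(j|s,a)-P(s,j)$. Switching to $a$ at $s$ strictly increases the Perron root, so $du>0$ by \eqref{eq-compare}. Lemma~\ref{lem-arith} and \eqref{eq-hbounds} give
\[|df_k|\leq2M\leq2MK\,\frac{du}U,\qquad|dh_L|\leq|dh|+1\leq K\,\frac{du}U,\]
and also $df_k\geq1/K-2\varepsilon>0$ for $k\geq L$.

Row $s$ of $\Delta$ is a nonnegative combination of the vectors $d_{sa}$, and for some $s$ the combination is nontrivial. Since $w\Delta u=(\kappa-1)wu$ and $wu\leq U$, we obtain $\kappa>1$ and
\begin{equation}\label{eq-step1}
w|\Delta f_k|\leq2MK(\kappa-1),\qquad|w\Delta h_L|\leq K(\kappa-1)\frac{wu}U,\qquad\Delta f_k\geq0\ \text{ for }k\geq L.
\end{equation}

\noindent\textbf{Step 2: The initial lead of $\tau$.} By \eqref{eq-poisson} and \eqref{eq-wDelta}, we have $wf_L-1=(\kappa-1)wh_L-w\Delta h_L$. Hence
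\begin{equation}\label{eq-step2}
|wf_L-1|\leq|\kappa-1|\Big(M^2+K\frac{wu}U\Big)\leq2K|\kappa-1|.
\end{equation}

\noindent\textbf{Step 3: The comparison.} Let $t\geq2L$. We have
\[\lambda^{-t}(Q^t-P^t)\one=\sum_{k=0}^{t-1}(Q/\lambda)^{t-1-k}\Delta f_k.\]
The terms with $k\geq L$ are nonnegative. For $k<L$ the exponent $j=t-1-k$ is at least $L$, so Lemma~\ref{lem-mix}, applied to $Q$, gives $|(Q/\lambda)^j(i,s)-\kappa^jz_iw_s|\leq\varepsilon\kappa^jz_iw_s$. Thus coordinate $i$ of the sum is at least
\begin{equation}\label{eq-step3}
\kappa^{t-L}z_i\sum_{k=0}^{L-1}\kappa^{L-1-k}\big(w\Delta f_k-\varepsilon\,w|\Delta f_k|\big).
\end{equation}
By \eqref{eq-wDelta} we have $w\Delta f_k=\kappa wf_k-wf_{k+1}$, so the first terms telescope to $\kappa^L-wf_L$. By \eqref{eq-step1}, the subtracted terms add up to at most $2MK\varepsilon(\kappa^L-1)\leq\frac12(\kappa^L-1)$. By \eqref{eq-step2}, the sum in \eqref{eq-step3} is therefore at least
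\[\tfrac12(\kappa^L-1)-2K(\kappa-1)\geq(L/2-2K)(\kappa-1)>0.\]
So $Q^t\one>P^t\one$ for all $t\geq10K$. By \eqref{eq-fail}, the overtaking horizon is at most $10K+1\leq21n^23^nM^N$.
\end{proof}

\section{Reachability objectives: A matching lower bound}

Call an MDP \emph{simple} if it is generic, state~1 has two actions, every other state has one action, and each transition probability between non-target states lies in $[\frac1{3n},\frac2{3n}]$. In such an MDP every step reaches the target with a probability between $1/3$ and $2/3$. There is one pure stationary strategy besides $\sigma^*$, which we call the \emph{rival}.

\begin{theorem}\label{thm-lower}
For each $n\geq2$ there is $c_n>0$ with the following property. For every sufficiently large $M$ there is a simple MDP, with $n$ non-target states and denominator at most $M$, in which the rival is better than $\sigma^*$ at every initial state and every horizon $t$ with $3\leq t\leq c_nM^N$.

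Consequently, for fixed $n$ we have $T(n,M)=\Theta(M^{n(n+1)/2})$ as $M\to\infty$.
\end{theorem}

The proof uses two lemmas. The first turns a matrix, together with a vector that is almost orthogonal to its leading eigenvector, into a simple MDP. The second constructs such a pair.

Put $\rho=1/(1000n^2)$, and let $X=e_1e_1^T+E$ be a real matrix with $\|E\|\leq\rho$. By Gershgorin's theorem, $X$ has a simple real eigenvalue $\alpha$ with $|\alpha-1|\leq\rho$, and its other eigenvalues have modulus at most $\rho$. An eigenvector $\xi$ for $\alpha$ satisfies $|\xi_i|\leq2\rho\|\xi\|$ for $i\geq2$. We normalize it by $\xi_1=1$ and call it the \emph{leading eigenvector}. Then $\|\xi\|=1$ and $\|\xi-e_1\|\leq2\rho$.

\begin{lemma}\label{lem-embed}
Let $X$ and $\xi$ be as above. Let $d$ be a row vector with $\frac12\leq\|d\|\leq1$ such that $\gamma=|d\xi|$ satisfies $0<\gamma\leq1/(1000n)$. Suppose that $mX$ and $m\rho d$ have integer entries, where $m\in\NN$. Then there is a simple MDP with $n$ non-target states and denominator $200nm$ in which the rival is better than $\sigma^*$ at every initial state and every horizon $t$ with $3\leq t\leq1/(1000n\gamma)$.
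\end{lemma}

\begin{proof}
Changing the sign of $d$ if necessary, assume that $d\xi=\gamma$. We have $|d_1|\leq\gamma+2n\rho<1/100$, so $|d_j|\geq1/2$ for some $j\neq1$. Choose $\eta\in\{-\frac1{10},\frac1{10}\}$ with $\eta d_j<0$, and put $g=e_1+\eta e_j$. Then $dg\leq-1/25$.\medskip

\noindent\textbf{The MDP.} Let $B_0$ have the columns $\one,e_2-e_1,\ldots,e_n-e_1$. Its inverse maps $z$ to $(\bar z,z_2-\bar z,\ldots,z_n-\bar z)^T$, where $\bar z$ is the mean of the coordinates. Put $B=B_0(I-\eta e_je_1^T)$, so that $B^{-1}=(I+\eta e_je_1^T)B_0^{-1}$. Then
\[Bg=\one,\quad Be_1=\one-\eta(e_j-e_1),\quad e_1^TB^{-1}=\tfrac1n\one^T,\quad\|B\|\leq1.1\,n,\quad\|B^{-1}\|\leq2.2.\]
Define
\[P=\tfrac12BXB^{-1}=\tfrac1{2n}(Be_1)\one^T+\tfrac12BEB^{-1},\qquad Q=P+\rho\,e_1dB^{-1}.\]
The entries of $\frac12BEB^{-1}$ and of $\rho\,dB^{-1}$ are at most $3n\rho=0.003/n$ in absolute value. So all entries of $P$ and $Q$ lie in $[\frac1{3n},\frac2{3n}]$. They are multiples of $1/(200nm)$, because $10B$ and $10nB^{-1}$ are integer matrices. As $P$ and $Q$ differ only in row~1, they define an MDP with two actions in state~1.

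The Perron root of $P$ is $\lambda=\alpha/2$, with eigenvector $B\xi$. This vector is positive, because $\one^TB\xi=n>0$. Since $(Q-P)B\xi=\rho\gamma e_1$, identity \eqref{eq-compare} gives $\lambda(Q)>\lambda$. Hence the MDP is simple, $P$ belongs to $\sigma^*$, and $Q$ belongs to the rival.\medskip

\noindent\textbf{The iterates of $X$.} Write $y_k=\alpha^{-k}X^kg=c_k\xi+r_k$, where $r_k$ has first coordinate $0$. Then $c_0=1$, $\|r_0\|\leq1$, and $y_{k+1}=c_k\xi+\alpha^{-1}Er_k$. It follows that $|c_{k+1}-c_k|\leq2\rho\|r_k\|$ and $\|r_{k+1}\|\leq4\rho\|r_k\|$. Thus $|c_k|\leq2$ and $|dy_k|\leq2\gamma+n(4\rho)^k$. For $t\leq1/(1000n\gamma)$ we obtain
\begin{equation}\label{eq-tail}
4n\sum_{k=1}^{t-1}|dy_k|\leq8nt\gamma+20n^2\rho\leq0.028<-dg.
\end{equation}

\noindent\textbf{The comparison.} Since $B^{-1}\one=g$,
\[(Q^t-P^t)\one=\sum_{k=0}^{t-1}Q^{t-1-k}(Q-P)P^k\one=\rho\sum_{k=0}^{t-1}(dy_k)\,\lambda^kQ^{t-1-k}e_1.\]
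Any two entries of $Q$ are within a factor $2$ of each other. Hence, for $k\geq1$, any two entries of $Q^k$ are within a factor $4$, and $\lambda^k\leq\|Q^k\|\leq4nQ^k(1,1)$. This gives $\lambda^kQ^{t-1-k}e_1\leq4nQ^{t-1}e_1$. Therefore
\[(Q^t-P^t)\one\leq\rho\Big(dg+4n\sum_{k=1}^{t-1}|dy_k|\Big)Q^{t-1}e_1.\]
By \eqref{eq-tail}, every coordinate on the right is negative when $2\leq t\leq1/(1000n\gamma)$. Now apply \eqref{eq-fail}.
\end{proof}

\begin{lemma}\label{lem-pencil}
For each $n\geq2$ there are an $n\times n$ matrix $X(x)$ and a row vector $d(x)$, whose entries are rational polynomials in $x$ of degree at most one, such that:
\begin{itemize}
\item[(i)] the characteristic polynomial of $X(0)$ is $y^{n-1}(y-1)$, and $d(0)\neq0$;
\item[(ii)] if $\Pi(x)$ is the spectral projection of $X(x)$ for its eigenvalue near $1$, then $d(x)\Pi(x)$ vanishes at $x=0$ to order exactly $N$.
\end{itemize}
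\end{lemma}

\begin{proof}
Let $\mathcal V_k$ be the space of polynomials in $\QQ[x,y]$ of total degree at most $k$. For a polynomial $H$, write $\widehat H(x)=H(x,e^x)$.\medskip

\noindent\textbf{Step 1: Interpolation.} If $H\in\mathcal V_{n-1}$, then $\widehat H$ is annihilated by the differential operator $\prod_{j=0}^{n-1}(\frac{\mathrm d}{\mathrm dx}-j)^{n-j}$, which has order $N$. So $\widehat H=O(x^N)$ forces $\widehat H=0$. Then $H=0$, because the functions $x^ie^{jx}$ are linearly independent. Since $\dim\mathcal V_{n-1}=N$, the first $N$ Taylor coefficients of $\widehat H$ can be given arbitrary rational values, by a unique $H\in\mathcal V_{n-1}$.

Let $\mathcal I=\{H\in\mathcal V_n:\widehat H=O(x^N)\}$. By the previous paragraph, $\mathcal I$ has a basis $G_0,\ldots,G_n$ in which the homogeneous part of degree $n$ of $G_j$ is $x^jy^{n-j}$. Prescribing the first $N$ Taylor coefficients of $cx^{N-1}-p(e^x)/x$, we also obtain:
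\begin{itemize}
\item[$(*)$] Let $c\in\QQ$, and let $p\in\QQ[y]$ have degree at most $n$ and satisfy $p(1)=0$. Then $\mathcal I$ contains a polynomial $F=p(y)+xH$, with $H\in\mathcal V_{n-1}$, such that $\widehat F=cx^N+O(x^{N+1})$.
\end{itemize}
From now on, let $F$ be the polynomial given by $p(y)=y^{n-1}(y-1)$ and $c=0$. Its coefficient of $y^n$ is $1$, so $F,G_1,\ldots,G_n$ is also a basis of $\mathcal I$.\medskip

\noindent\textbf{Step 2: The matrix.} For $j=1,\ldots,n$, the terms of degree $n+1$ in $yG_j-xG_{j-1}$ cancel, so this polynomial belongs to $\mathcal I$. Thus $yG_j\in\mathcal I+x\mathcal I$. Expand in the basis $F,G_1,\ldots,G_n$, and write $G$ for the row $(G_1,\ldots,G_n)$. We get
\[G\cdot(yI-X(x))=F\cdot d(x),\]
where the entries of $X(x)$ and $d(x)$ are rational polynomials of degree at most one.

Let $\chi=\det(yI-X(x))$. Multiplying by the adjugate gives $\chi G=F\,d(x)\adj(yI-X(x))$. In particular, $F$ divides $\chi G_n$. The polynomials $F$ and $G_n$ are coprime, because their homogeneous parts of top degree, $y^n+x(\cdots)$ and $x^n$, are coprime. So $F$ divides $\chi$. Both are monic of degree $n$ in $y$, and therefore
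\begin{equation}\label{eq-adj}
\chi=F,\qquad G=d(x)\adj(yI-X(x)).
\end{equation}

\noindent\textbf{Step 3: Properties (i) and (ii).} We have $\chi(0,y)=y^{n-1}(y-1)$. If $d(0)=0$, then $G(0,y)=0$ by \eqref{eq-adj}. Every element of $\mathcal I$ would then restrict at $x=0$ to a multiple of $y^{n-1}(y-1)$, contradicting $(*)$ with $p(y)=y-1$. This proves (i).

Let $\alpha(x)$ be the analytic eigenvalue of $X(x)$ with $\alpha(0)=1$. We have $F(x,\alpha(x))=0$, $F(x,e^x)=O(x^{N+1})$ and $\partial_yF(0,1)=1$. Hence $\alpha(x)=e^x+O(x^{N+1})$. At a simple eigenvalue, the adjugate equals the spectral projection times the derivative of the characteristic polynomial. So \eqref{eq-adj} yields
\[\partial_yF(x,\alpha(x))\cdot d(x)\Pi(x)=G(x,\alpha(x))=\widehat G(x)+O(x^{N+1}).\]
Here $\widehat G=O(x^N)$. If $\widehat G$ were $O(x^{N+1})$, then, by the choice of $F$, we would have $\widehat H=O(x^{N+1})$ for all $H\in\mathcal I$. This contradicts $(*)$ with $p=0$ and $c=1$, and (ii) follows.
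\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
The properties in Lemma~\ref{lem-pencil} are preserved when $(X,d)$ is replaced by $(C^{-1}XC,\,c\,dC)$, with $C$ an invertible rational matrix and $c$ a nonzero rational number. Use this to bring $X(0)$ into Jordan form with small off-diagonal entries, and to rescale $d$. We may then assume that
\[\|X(0)-e_1e_1^T\|\leq\rho/2,\qquad\Pi(0)=e_1e_1^T,\qquad\|d(0)\|=3/4.\]
For small $x$, let $\xi(x)$ be the leading eigenvector of $X(x)$. Then $\Pi(x)=\xi(x)\,e_1^T\Pi(x)$ and $e_1^T\Pi(0)\neq0$. Hence $d(x)\xi(x)$ vanishes to order exactly $N$.

Let $D$ be a common denominator of the coefficients of $X(x)$ and $\rho d(x)$. It depends only on $n$. Given a large $M$, put $k=\lfloor M/(200nD)\rfloor$. Lemma~\ref{lem-embed} applies to $X(1/k)$ and $d(1/k)$, with $m=Dk$ and $0<\gamma=O(k^{-N})=O(M^{-N})$. This gives the required MDP. The last assertion follows by combining this with Theorem~\ref{thm-upper}.
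\end{proof}

\section{Reachability objectives: Many states}

Theorem~\ref{thm-lower} does not specify how $c_n$ depends on $n$. At the cost of about half of the exponent, we can make all constants explicit.

\begin{theorem}\label{thm-many}
For all integers $n\geq3$ and $b\geq2$ there is a simple MDP, with $n$ non-target states and denominator $2\cdot10^5n^4b$, in which the rival is better than $\sigma^*$ at every initial state and every horizon $t$ with $3\leq t\leq b^{\lfloor n^2/4\rfloor}$.

Consequently, $\log T(n,M)=\Theta(n^2\log M)$, with absolute constants, for $n\geq3$ and $M\geq10^8n^5$.
\end{theorem}

\begin{proof}
Let $k=\lceil n/2\rceil$, $\ell=\lfloor n/2\rfloor$ and $m=1000n^3b$. Let $c=(c_{ji})$ be an $\ell\times k$ integer array with $|c_{ji}|<b$, to be chosen below. Let $A$ be the integer matrix that maps $(\xi_1,\ldots,\xi_k,\zeta_1,\ldots,\zeta_\ell)$ to the vector with coordinates
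\[\xi_1'=m\xi_1+\xi_k,\qquad\xi_i'=\xi_{i-1}\quad(2\leq i\leq k),\qquad\zeta_j'=b\zeta_{j-1}+\sum_{i=1}^kc_{ji}\xi_i\quad(1\leq j\leq\ell),\]
where $\zeta_0=0$. The matrix $X=A/m$ satisfies $\|X-e_1e_1^T\|\leq nb/m=\rho$.

Let $\beta>m$ be the positive root of $y^k-my^{k-1}-1$, and put $\omega=1/\beta$. The leading eigenvector of $X$ belongs to the eigenvalue $\beta/m$. It has $\xi_i=\omega^{i-1}$, and its last coordinate is
\[\zeta(c)=\omega\sum_{j=1}^\ell(b\omega)^{\ell-j}\sum_{i=1}^kc_{ji}\omega^{i-1}.\]
This expression is linear in $c$. The $b^{k\ell}$ arrays with entries in $\{0,\ldots,b-1\}$ give values in $[0,4b/m]$. Subtracting two arrays with nearest values, we find $c\neq0$ with $|c_{ji}|<b$ and
\[|\zeta(c)|\leq\frac{4b}{m(b^{k\ell}-1)}\leq\frac1{1000\,n\,b^{k\ell}}.\]

We check that $\zeta(c)\neq0$. By Rouch\'e's theorem, all roots of $y^k-my^{k-1}-1$ other than $\beta$ lie in the open unit disc. So this polynomial is irreducible (Perron's criterion): a nonconstant monic integer factor without the root $\beta$ would have a nonzero constant term of modulus below $1$. As $\omega^k+m\omega-1=0$, the numbers $1,\omega,\ldots,\omega^{k-1}$ form a $\ZZ$-basis of the ring $\ZZ[\omega]$. Let $j$ be the index of the last nonzero row of $c$. If $\zeta(c)=0$, then $\sum_ic_{ji}\omega^{i-1}\in b\,\ZZ[\omega]$. So $b$ divides every entry of row $j$, which is impossible.

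Lemma~\ref{lem-embed} with $d=e_n^T$ now gives the MDP, since $k\ell=\lfloor n^2/4\rfloor$. For the last assertion, take $b=\lfloor M/(2\cdot10^5n^4)\rfloor\geq M^{1/5}$ for the lower bound, and use Theorem~\ref{thm-upper} for the upper bound.
\end{proof}

\section{Reachability objectives: Arbitrary pairs of strategies}

Theorem~\ref{thm-upper} concerns comparisons with $\sigma^*$. The next theorem shows that its exponent does not extend to other comparisons, and gives the correct exponent for them.

\begin{theorem}\label{thm-pairs}
Consider MDPs with $n\geq2$ non-target states.
\begin{itemize}
\item[(a)] In a positive MDP with denominator $M$, let $\sigma$ and $\tau$ be pure stationary strategies with $\lambda(P_\sigma)<\lambda(P_\tau)$. Then $\sigma$ is better than $\tau$ at every initial state and every horizon $t>1+(2M)^{n^2}\log M$.
\item[(b)] There are $c_n,C_n>0$ such that, for every sufficiently large $M$, some generic MDP with denominator at most $M$ has pure stationary strategies $\sigma$ and $\tau$ with
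\[0<\lambda(P_\tau)-\lambda(P_\sigma)\leq C_nM^{-n^2},\]
and with $\tau$ better than $\sigma$ at initial state $1$ and some horizon $t\geq c_nM^{n^2}$.
\end{itemize}
\end{theorem}

It is easy to write down polynomials whose largest roots are this close. The difficulty is that their companion matrices have denominators of order $M^n$. The next two lemmas find a better basis.

\begin{lemma}[Margulis]\label{lem-lattice}
There is a compact set $\mathcal K\subset GL_n(\RR)$ such that every full-rank lattice in $\RR^n$ is mapped by some positive diagonal matrix onto $B\ZZ^n$ for some $B\in\mathcal K$.
\end{lemma}

\begin{proof}
Scale the lattice to covolume $1$. Let $\ell$ be the least norm of a nonzero lattice vector, and put $R=2(2n)^{n-1}$. Suppose that $R\ell<1/n$. Any $n$ lattice vectors of norm at most $R\ell$ have a determinant of modulus below $1$, so all these short vectors lie in one hyperplane. Let $i$ index a coefficient of largest modulus in its equation. Then $\|z\|\leq n\max_{j\neq i}|z_j|$ for every short vector $z$.

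Multiply coordinate $i$ by $(2n)^{1-n}$ and the other coordinates by $2n$. The covolume is unchanged, the norm of each short vector at least doubles, and every other lattice vector still has norm at least $2\ell$. After finitely many such steps we have $\ell\geq1/(nR)$. By Mahler's compactness theorem, the lattices of covolume $1$ with this property have bases in a fixed compact subset of $GL_n(\RR)$.
\end{proof}

\begin{lemma}\label{lem-realize}
Let $G$ be a real $n\times n$ matrix with $n$ distinct real eigenvalues, and let $\delta>0$. Let $\varphi_m$, $m\in\NN$, be monic polynomials of degree $n$ that converge to the characteristic polynomial of $G$ and satisfy $m^n\varphi_m(y/m)\in\ZZ[y]$. Then there is $D\in\NN$ such that, for all large $m$, some matrix within distance $\delta$ of $G$ has characteristic polynomial $\varphi_m$ and entries in $\frac1{Dm}\ZZ$.
\end{lemma}

\begin{proof}
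For large $m$ the roots of $\varphi_m$ are real and distinct. Let $R_m$ be the diagonal matrix of these roots in increasing order, and write $G=VRV^{-1}$ with $R=\lim R_m$. The vectors $(mR_m)^k\one$, $0\leq k<n$, generate a full-rank lattice. The matrix $mR_m$ maps this lattice into itself, because its characteristic polynomial has integer coefficients. Diagonal matrices commute, so the same holds for the image of the lattice given by Lemma~\ref{lem-lattice}. Hence there is $B_m\in\mathcal K$ such that $Y_m=B_m^{-1}R_mB_m$ has entries in $\frac1m\ZZ$.

With $C_m=VB_m$ we have $C_mY_mC_m^{-1}\to G$. The matrices $Y_m$ are bounded, and the $C_m$ lie in a compact subset of $GL_n(\RR)$. By uniform continuity, we can replace each $C_m$ by a member $C_m'$ of a fixed finite set of invertible rational matrices, changing $C_mY_mC_m^{-1}$ by at most $\delta/2$. The matrices $C_m'Y_m(C_m')^{-1}$ have the required properties.
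\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-pairs}]
(a) Write $\lambda=\lambda(P_\sigma)$ and $\mu=\lambda(P_\tau)$. The number $M(\mu-\lambda)$ is a nonzero algebraic integer of degree at most $n^2$, and its conjugates have modulus at most $2M$. Its norm is a nonzero integer, so $M(\mu-\lambda)\geq(2M)^{1-n^2}$. Hence $\log(\mu/\lambda)\geq\mu-\lambda\geq2(2M)^{-n^2}$. By Section~2.2, we have $P_\sigma^k\one\leq M\lambda^k\one$ and $P_\tau^k\one\geq M^{-1}\mu^k\one$. So $P_\sigma^k\one<P_\tau^k\one$ whenever $k>(2M)^{n^2}\log M$.

(b) There are three steps.\medskip

\noindent\textbf{Step 1: The polynomials.} Let $p(y)=\prod_{j=0}^{n-2}(y+j)$. For large $c$, the polynomial $y^n+cp(y)$ has $n$ distinct real roots: one near each root of $p$, and one that tends to $-\infty$ as $c\to\infty$. Its largest root is $0$. Fix a positive integer $c$ such that this holds for both $c$ and $c+1$. For $i\in\{0,1\}$, put
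\[\varphi_{i,m}(y)=y^n+(c+i)\big(p(y)-m^{-n}\big).\]
Then $m^n\varphi_{i,m}(y/m)\in\ZZ[y]$. The largest real root $\alpha_i$ of $\varphi_{i,m}$ is the positive solution of $p(y)+y^n/(c+i)=m^{-n}$. Since $p(0)=0$ and $p'\geq1$ on $[0,\infty)$, we have $0<\alpha_0<\alpha_1\leq m^{-n}$ and
\begin{equation}\label{eq-close}
\alpha_1-\alpha_0\leq p(\alpha_1)-p(\alpha_0)\leq\alpha_0^n\leq m^{-n^2}.
\end{equation}

\noindent\textbf{Step 2: Two reference matrices.} Any list $0,-\gamma_2,\ldots,-\gamma_n$ with all $\gamma_j>0$ is the spectrum of a matrix with zero row sums and positive off-diagonal entries. Indeed, let $0<\eta<\min_j\gamma_j$. Take the triangular matrix whose first row is zero and whose row $j\geq2$ is $(\gamma_j-\eta)(e_1-e_j)^T$, and add $\eta(\frac1n\one\one^T-I)$. The added matrix annihilates $\one$ and acts as $-\eta I$ on $\RR^n/\RR\one$, so the spectrum is as required.

Let $G_i$ be such a matrix with characteristic polynomial $y^n+(c+i)p(y)$. Choose $a\in\NN$ so large that both matrices $I+G_i/a$ are positive. With $W=\operatorname{diag}(2,1,\ldots,1)$, put
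\[\bar P=\tfrac14\big(I+WG_0W^{-1}/a\big),\qquad\bar Q=\tfrac14\big(I+G_1/a\big).\]
These matrices are positive, and the row sums of $\bar P+\bar Q$ are at most $3/4$. We have $u(\bar Q)=\one$. The vector $u(\bar P)$ is proportional to $W\one$, so $u(\bar P)_1=2/(1+v(\bar P)_1)>1$. By continuity there is $\varepsilon>0$ such that all $P$ and $Q$ sufficiently close to $\bar P$ and $\bar Q$ satisfy the following: their entries are at least $\varepsilon$, the row sums of $P+Q$ are below $1$, and $u(P)_1\geq e^{2\varepsilon}u(Q)_1$.\medskip

\noindent\textbf{Step 3: The MDP.} Apply Lemma~\ref{lem-realize} to $WG_0W^{-1}$ with the polynomials $\varphi_{0,m}$, and to $G_1$ with the polynomials $\varphi_{1,m}$. For all large $m$ we obtain matrices $P$ and $Q$ as in Step~2, with Perron roots $\frac14(1+\alpha_0/a)$ and $\frac14(1+\alpha_1/a)$. They have a common denominator $Dm$, where $D$ does not depend on $m$. By \eqref{eq-close},
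\[1<\lambda(Q)/\lambda(P)\leq1+m^{-n^2}.\]
For $k=\lfloor\varepsilon m^{n^2}\rfloor$, Lemma~\ref{lem-mix}, with $1/\varepsilon$ in place of $M$, gives
\[\frac{(Q^k\one)_1}{(P^k\one)_1}\leq(1+o(1))\,e^{-2\varepsilon}e^{\varepsilon}<1\qquad\text{for large }m.\]

Give each state $s$ three actions. Their transition probabilities to the non-target states are row $s$ of $P$, row $s$ of $Q$, and $\frac1{Dm}\one^T$. For large $m$ the third row is strictly smaller than the other two in every coordinate. So always playing the third action uniquely minimizes the Perron root, and the MDP is generic. Let $\sigma$ always play the first action and $\tau$ the second, and take $m=\lfloor M/D\rfloor$.
\end{proof}

\begin{remark}
The direct sum of $DmP$ and $DmQ$ is an integer matrix of size $k=2n$, with entries in $[0,M]$ and two distinct eigenvalues at distance $O(M^{1-k^2/4})$. For fixed even $k$ and large $M$, this improves on the exponent $k^2/16+o(k^2)$ of Abrams et al.\ (2022). Unlike their bound, it has an unspecified constant that depends on $k$.
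\end{remark}

\section{Safety objectives}

Now the decision maker wants to avoid $s^*$. We reverse the inequality in the definition of ``better'', and call a positive MDP generic if exactly one pure stationary strategy $\sigma^*$ \emph{maximizes} the Perron root.\medskip

\noindent\textbf{The statement of Theorem~\ref{thm-upper}.} It holds with the same bound. In the proof we now have $du<0$ for every single deviation, so $\delta=1-\kappa$ lies in $(0,1)$, and $\Delta f_k\leq0$ for $k\geq L$. The first two bounds in \eqref{eq-step1} hold with $\delta$ in place of $\kappa-1$, and \eqref{eq-step2} is unchanged. As in Step~3, for $t\geq2L$, coordinate $i$ of $\lambda^{-t}(P^t-Q^t)\one$ is at least
\[\kappa^{t-L}z_i\big(wf_L-\kappa^L-2MKL\varepsilon\delta\big).\]
Since $wf_L\geq1/M$, we have $M^2\leq Kwf_L$ and $wu\leq wf_L+M\theta^L\leq2wf_L$. The first inequality in \eqref{eq-step2} therefore gives $1-wf_L\leq3K\delta\,wf_L$. Also $\kappa^L\leq1/(1+5K\delta)$. Hence
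\[wf_L-\kappa^L\geq\frac1{1+3K\delta}-\frac1{1+5K\delta}\geq\frac\delta{12K}>\frac{10M\delta}{K^2}\geq2MKL\varepsilon\delta.\]
So $P^t\one>Q^t\one$ for all $t\geq10K$, as required.\medskip

\noindent\textbf{The statements of Theorems~\ref{thm-lower} and~\ref{thm-many}.} The same MDPs work. The two pure stationary strategies exchange their roles, and the comparison at each horizon is reversed as well.\medskip

\noindent\textbf{The statement of Theorem~\ref{thm-pairs}.} It holds with $\sigma$ and $\tau$ exchanged in the comparisons at finite horizons. In part (b), let the third action in state $s$ use row $s$ of $P+Q$, which makes the MDP generic for the safety objective.

\section{Concluding remarks}

The restriction to stationary competitors in Theorem~\ref{thm-upper} cannot be removed. In Example~\ref{ex}, action $b$ has the higher probability of reaching the target in one step. So for each $t\geq3$, the strategy that follows $\sigma^*$, except that it plays $b$ in state~1 at period $t-1$, is better than $\sigma^*$ at horizon $t$.

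Two gaps remain. We do not know whether the factor $\log M$ in Theorem~\ref{thm-pairs}(a) is needed. We also do not know whether the full exponent $n(n+1)/2$ can be combined with the polynomial dependence on $n$ in Theorem~\ref{thm-many}, that is, whether $T(n,M)\geq(M/n^C)^{n(n+1)/2}$ for an absolute constant $C$ and all $M\geq n^C$.

\section*{References}

\noindent Abrams A, Landau Z, Pommersheim J, Srivastava N (2022): On eigenvalue gaps of integer matrices. arXiv:2212.07032.\medskip

\noindent Allamigeon X, Gaubert S, Grand-Cl\'ement J, Katz RD (2026): Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295.\medskip

\noindent Allamigeon X, Gaubert S, Katz RD, Skomra M (2022): Universal complexity bounds based on value iteration and application to entropy games. \emph{ICALP 2022}; arXiv:2206.09044.\medskip

\noindent Ashkenazi-Golan G, Flesch J, Predtetchinski A, Solan E (2019): Reachability and safety objectives in Markov decision processes on long but finite horizons. arXiv:1911.05578. Theorem numbers refer to this version.\medskip

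\noindent De Santis E, Spizzichino F (2012): Stochastic comparisons between hitting times for Markov chains and words' occurrences. arXiv:1210.1116.\medskip

\noindent Eisenbud D (2005): \emph{The Geometry of Syzygies}. Springer, New York.\medskip

\noindent Hermite C (1873): Sur la fonction exponentielle. \emph{Comptes Rendus de l'Acad\'emie des Sciences} 77.\medskip

\noindent Howard RA, Matheson JE (1972): Risk-sensitive Markov decision processes. \emph{Management Science} 18, 356--369.\medskip

\noindent Tomanov G, Weiss B (2003): Closed orbits for actions of maximal tori on homogeneous spaces. \emph{Duke Mathematical Journal} 119, 367--392.

\end{document}
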